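\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{On the Sufficiency of Transitivity:\\ Low-Regret Leaderboards Do Not Need Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
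The Elo score treats games as additive, and can therefore misorder the players of a transitive game. We ask whether transitivity alone is enough to maintain a good ranking from few matches per player. A rater publishes a ranking of $n$ players before each of $T$ matches, and an adversary who sees this ranking chooses who plays. The regret is the number of upsets in excess of the best ranking in hindsight. For games in which the relation ``wins more often than not'' has no cycle, we prove that the minimax expected regret is $\Theta(\sqrt{nT\log n})$ when $T\ge n\log_2 n$. A polynomial-time rater attains $O(\sqrt{nT}\log n)$ with high probability. Assuming additivity improves the minimax rate by a factor of at most $O(\sqrt{\log n})$. For a general game, we determine the smallest commission per bet at which a leaderboard can keep the profit of betting against it sublinear. A polynomial-time rater adapts to this amount of cyclicity and returns a lower confidence bound on it.
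\end{abstract}

\section{INTRODUCTION}

The main product of a rating system is a leaderboard. The system of \citet{elo1978} builds one from a strong hypothesis: the log-odds of a win are a difference of two scores. \citet{bertrand2023} separated this hypothesis, \emph{additivity}, from the property that makes a leaderboard meaningful, \emph{transitivity}. They exhibited transitive games that the Elo score orders incorrectly, and proposed a richer model made of disc games.

Any parametric model leaves the same worry, since a transitive game need not belong to it. One would like to assume transitivity and nothing else. Two features of real competitions make this difficult.

First, data are sparse. The six large populations studied by \citet{tang2025} have between 5,000 and 426,000 players, who play about 40 to 200 matches each on average. A transitive game has $\binom n2$ free parameters, and most pairs never meet.

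Second, the leaderboard is public and influences the schedule. Platforms pair players by rating, and players seek out overrated opponents. A ranking that is accurate on yesterday's matches can be wrong on exactly the matches that it provokes tomorrow. This leads to the question:
\begin{center}
\begin{minipage}{.85\linewidth}
\centering\emph{does transitivity alone allow one to keep an accurate public ranking, from few matches per player, whatever the matchmaking?}
\end{minipage}
\end{center}
We measure accuracy by the regret: the number of upsets suffered by the published rankings over $T$ matches, minus that of the best fixed ranking. Our results concern symmetric two-player zero-sum games with $n$ players.
\begin{itemize}
\item On transitive games, the minimax expected regret is $\Theta(\sqrt{nT\log n})$ for $T\ge n\log_2 n$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). Winning probabilities may be arbitrarily close or equal to $1/2$, and need not be monotone in the ranks. Additive games already force regret $\Omega(\sqrt{nT})$.
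\item On the same games, a polynomial-time rater has regret $O(\sqrt{nT}\log n)$ with high probability (Theorem~\ref{thm:main}). Thus $O(\varepsilon^{-2}\log^2 n)$ matches per player bring the excess rate of upsets below $\varepsilon$.
\item For an arbitrary game $\bP$, one number $\kappa(\bP)$ marks the limit of what a leaderboard can do. Suppose that a gambler backs underdogs according to a fixed ranking and pays a commission on each bet. Below $\kappa(\bP)$, some matchmaker makes the best gambler's profit linear in $T$, whatever the rater. Above $\kappa(\bP)$, a rater that knows this number keeps the profit bounded independently of $T$, with high probability. A polynomial-time rater adapts to an unknown $\kappa(\bP)$, with profit $\tilde O(\sqrt{nT})$, and certifies a lower bound on it (Theorem~\ref{thm:adaptive}).
\end{itemize}
Section~\ref{sec:background} sets up the problem. Section~\ref{sec:approach} presents the raters and their guarantees, and Section~\ref{sec:lower} gives the lower bounds. The proofs are collected in the appendix.

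\paragraph{Notation}
Matrices and vectors are in bold, $[n]=\{1,\dots,n\}$, $\be_i$ is a coordinate vector and $\one_S$ is the indicator vector of $S$. A ranking $\pi$ is a total order $\succ_\pi$ on $[n]$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tilde O$ hides logarithmic factors. Throughout, $n\ge2$ and $0<\delta\le1/2$. Polynomial time means a number of arithmetic operations polynomial in $n$, $T$ and $\log(1/\delta)$.

\paragraph{Related Work}
\citet{balduzzi2018} and \citet{bertrand2023} extend the Elo score with low-rank models. \citet{vadori2024} recover the order of a transitive game from a transformation of its payoff matrix. \citet{tang2025} bound the logarithmic-loss regret of the Elo update against the best additive model, which may itself rank incorrectly.

Our regret is that of \emph{online gambling} \citep{abernethy2010,kleinberg2010}. \citet{hazan2012} gave an efficient forecaster with regret $O(\sqrt{nT\log^3n})$ for arbitrary outcomes, refined by \citet{moridomi2017} following \citet{christiano2014}. These forecasters output a probability for each pair, and need not correspond to any ranking. Exponential weights can sample a ranking, but the usual guarantee requires hiding the sample from the adversary. Once the ranking is public, sublinear regret is impossible for arbitrary outcomes (Theorem~\ref{thm:lower}). For transitive games, we know of no earlier bound better than the elementary $\tilde O(n\sqrt T)$ of Section~\ref{sec:obstacles}, even with unlimited computation.

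Public rankings appear in learning from equivalence queries. \citet{emamjomeh2017} handle noisy feedback of restricted forms, such as adjacent transpositions, and show that their framework does not cover arbitrary pairs. The closest work is that of \citet{alon2026}, who allow arbitrary counterexamples, some of them untruthful. They sort the barycenter of a density on a cube, building on the geometry of \citet{kahn1984}. We use the same device; \citet{paesleme2022} use a related one for contextual search. Example~\ref{ex:shifts} explains why counting untruthful answers cannot handle random outcomes.

In the batch setting, \citet{makarychev2013} sort on arbitrary graphs with randomly flipped edges, and \citet{shah2017} estimate strongly transitive matrices. \citet{chen2020} convert any good classifier into a halfspace under Massart noise, using $\tilde O(\mathrm{poly}(n)/\varepsilon^4)$ independent samples in dimension $n$. From them we take the idea of letting an unconstrained predictor guide a constrained one, along with the leaky loss also used by \citet{diakonikolas2019}. Playing against a bettor is the viewpoint of defensive forecasting \citep{vovk2005}, and our matrix barrier is inspired by spectral sparsification \citep{batson2012}. The new ingredient is the coupling of the density with a matrix that keeps accounts for all cuts of the population at once.

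\section{BACKGROUND}\label{sec:background}

\subsection{Games and Leaderboards}

\begin{definition}\emph{(Game, Amount of Cyclicity).}
A game is a matrix $\bP\in[0,1]^{n\times n}$ with $P_{ij}+P_{ji}=1$. The margin of $i$ over $j$ is $A_{ij}=2P_{ij}-1$. The amount of cyclicity of $\bP$ is
\[
\kappa(\bP)=\min_\pi\ \max_{j\succ_\pi i}\ \max(A_{ij},0).
\]
We call $\bP$ transitive if $\kappa(\bP)=0$. It is an Elo game if $P_{ij}=1/(1+e^{\theta_j-\theta_i})$ for some scores $\theta_1,\dots,\theta_n$.
\end{definition}

\begin{proposition}\emph{(Cyclicity is the Strength of the Strongest Cycle).}\label{prop:cycle}
The number $\kappa(\bP)$ is the maximum, over all cycles $i_1,\dots,i_m,i_{m+1}=i_1$ with positive margins $A_{i_li_{l+1}}$, of the smallest margin on the cycle. It is zero if there is no such cycle.
\end{proposition}

The smallest margin on a cycle is familiar from voting theory \citep{holliday2023}. By Proposition~\ref{prop:cycle}, our transitive games include the fully transitive games of \citet{bertrand2023}, and hence Elo games and transitive disc games.

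\begin{definition}\emph{(Leaderboard Protocol).}
The game $\bP$ is fixed and unknown to the rater. For $t=1,\dots,T$:
\begin{enumerate}
\item The rater publishes ratings $\br_t\in\mathbb R^n$. They define a ranking, with ties broken by index.
\item The matchmaker picks two distinct players, knowing $\bP$, $\br_t$ and the whole past. The lower ranked one is the underdog $i_t$, and the other is the favorite $j_t$.
\item The underdog obtains a result $y_t\in[-1,1]$, where $1$ is a win and $-1$ a loss. Given the $\sigma$-field $\mathcal F_t$ of everything that precedes this result, $\E[y_t\mid\mathcal F_t]=A_{i_tj_t}$.
\end{enumerate}
\end{definition}

The published ranking suffers $(1+y_t)/2$ upsets in match $t$. A ranking that puts $i_t$ above $j_t$ suffers $(1-y_t)/2$. The regret is therefore $R_T(0)$, where
\begin{equation}\label{eq:regret}
R_T(\kappa)=\max_\pi\sum_{t\le T:\ i_t\succ_\pi j_t}(y_t-\kappa).
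\end{equation}
For $\kappa\ge0$, this is the profit of the best gambler who fixes a ranking, backs each underdog that this ranking prefers, and pays a \emph{commission} $\kappa$ per bet. For $\kappa,\varepsilon\ge0$, we have
\begin{equation}\label{eq:shift}
R_T(\kappa)\le T,\qquad R_T(\kappa)\le R_T(\kappa+\varepsilon)+\varepsilon T .
\end{equation}

\subsection{Standard Raters and their Limitations}\label{sec:obstacles}

\paragraph{Fitting a Model}
Take the three-player game of \citet{bertrand2023} with $P_{12}=P_{13}=0.55$ and $P_{23}=0.9$. Under uniform matchmaking, the stationary Elo scores are ordered like the row sums of $\bP$, so they put player 2 above player 1. Publishing them gives expected regret at least $T/30$.

\paragraph{Estimating Each Pair}
On a transitive game, one can keep a confidence interval for each margin and publish a ranking that respects every interval excluding zero. A pair that meets $T_{ij}$ times then costs $\tilde O(\sqrt{T_{ij}})$. The total is $\tilde O(n\sqrt T)$, which says nothing until $T$ is of order $n^2$.

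\paragraph{Aggregating Rankings}
There are only $n!$ rankings, so one may hope to weight them and publish their consensus. However, even a nearly unanimous consensus can be cyclic.

\begin{example}\emph{(Cyclic Shifts).}\label{ex:shifts}
Consider the $n$ statements $1\succ2$, $2\succ3$, \dots, $n\succ1$. Each holds in all but one of the $n$ cyclic shifts of the natural order, yet every ranking violates one of them. An adversary can therefore present a counterexample in each of $T$ rounds, while lying at most $T/n$ times with respect to one of the shifts.
\end{example}

An analysis that only counts misleading results must thus pay about $n$ rounds for each of them. In our protocol, half of the results may be misleading. The rater has to exploit their randomness, with no lower bound on the margins.

\section{PROPOSED APPROACH}\label{sec:approach}

The construction has three stages.
\begin{itemize}
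\item Section~\ref{sec:core} builds a leaderboard against which a given bettor cannot make much profit (Theorem~\ref{thm:core}). This is the main step.
\item Section~\ref{sec:regret} chooses a bettor that competes with all rankings, which gives the regret bounds (Theorem~\ref{thm:main}).
\item Section~\ref{sec:adaptive} removes all prior knowledge of the game (Theorem~\ref{thm:adaptive}).
\end{itemize}
A \emph{bettor} is any rule that, after seeing the pair and before seeing the result, places a stake $h_t\ge0$ on the underdog. The bettor is simulated inside the rater. One match proceeds as follows:
\[
V_{t-1}\xrightarrow{\text{barycenter}}\br_t\xrightarrow{\text{matchmaker}}(i_t,j_t)\xrightarrow{\text{bettor}}h_t\xrightarrow{\text{result }y_t}(V_t,\bM_t).
\]

\subsection{A Leaderboard that Resists a Bettor}\label{sec:core}

Algorithm~\ref{alg:core} maintains a concave function $V_t$ on the cube $B=[0,2n]^n$ of candidate ratings, and a symmetric matrix $\bM_t$ that we call the \emph{ledger}. The number $\eta\le1/200$ is a universal constant fixed in Appendix~\ref{app:progress}. We set $C_0=16/\eta$ and $C_1=C_0+4$.

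\begin{algorithm}[t]
\caption{Leaderboard with a Ledger}\label{alg:core}
\begin{algorithmic}[1]
\STATE \textbf{input:} commission $\kappa\in[0,1]$, horizon $T$, a bettor
\STATE \textbf{init:} $V_0=0$ on $B$, and $\bM_0=\bI/n$
\FOR{$t=1,\dots,T$}
\STATE Let $\mu_t$ be the probability density on $B$ proportional to $e^{V_{t-1}}$
\STATE Publish $\br_t$ with $\|\br_t-\E_{\mu_t}\bx\|_\infty\le1/T$\label{line:r}
\STATE Receive $(i_t,j_t)$ and the stake $h_t$; set $\bb_t=\be_{i_t}-\be_{j_t}$ and $D_t(\bx)=\max(1,|\bb_t^\top\bx|)$
\STATE Compute $w_t$ with $\E_{\mu_t}D_t\le w_t\le2\,\E_{\mu_t}D_t$\label{line:w}
\STATE $u_t=\bb_t^\top\big(\bM_{t-1}^{-1}-(\bM_{t-1}+\bI)^{-1}\big)\bb_t$
\STATE $\varphi_t=\eta/(w_t+u_t)$,\quad $g_t=\varphi_t(u_t-\bb_t^\top\br_t)$,\quad $q_t=h_t/(g_t+h_t)$
\STATE Observe $y_t$ and set $z_t=(y_t-\kappa)/2$
\STATE $V_t(\bx)=V_{t-1}(\bx)+\varphi_tq_t\big(z_t\,\bb_t^\top\bx-\tfrac14q_tD_t(\bx)\big)$
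\STATE $\bM_t=\bM_{t-1}+\varphi_tq_t\big(z_t-\tfrac12q_t\big)\bb_t\bb_t^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Interpretation of the Update}
The linear term added to $V_t$ rewards ratings that agree with the result, much as the Elo update does. The term in $D_t$ is a \emph{tax} on rating gaps. It makes the mass $\int_Be^{V_t}$ shrink, which is how we measure progress. The danger is that the correct ratings pay this tax too. On a pair with zero margin they receive nothing in return, and the matchmaker could use such pairs to ruin them.

The ledger prevents this. For a set $S$ of players, $\one_S^\top\bM_t\one_S$ records the weighted results of the underdogs, net of twice the tax, in the matches between $S$ and its complement. As long as $\bM_t$ is positive definite, none of these $2^n$ accounts is overdrawn. When an account is nearly empty, $u_t$ is large for the pairs that cross its cut, and the step $\varphi_t$ is small. An upset then moves the density little, but it raises $\log\det\bM_t$. The following potential counts both kinds of progress:
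\[
\Psi_t=-\log\int_Be^{V_t(\bx)}\,d\bx+\log\det\bM_t-\log\det(\bM_t+\bI).
\]

\begin{proposition}\emph{(Profit Forces Progress).}\label{prop:progress}
For any results, $V_t$ is concave, $\bM_t$ is positive definite, $0<\varphi_t\le\eta$ and $0\le q_t<1$. These facts need only $w_s\ge1$ for $s\le t$. If lines~\ref{line:r} and~\ref{line:w} meet their tolerances at time $t$, then
\[
\Psi_t-\Psi_{t-1}\ge h_tz_t-C_0h_t^2-1/T .
\]
\end{proposition}

Transitivity enters through the next statement. A rating vector with the correct order is, up to a constant, a positive combination of the indicators of the $n-1$ sets of top players. The corresponding accounts thus control $V_t$ on a region of volume one.

\begin{proposition}\emph{(The Correct Order Keeps its Mass).}\label{prop:mass}
Suppose that $\kappa(\bP)\le\kappa$ and that $w_t\ge1$ for all $t$. With probability at least $1-\delta(n-1)/n$, we have $\Psi_t\le2n\big(1+\log(n/\delta)\big)$ for all $t\le T$.
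\end{proposition}

Lines~\ref{line:r} and~\ref{line:w} can be implemented in polynomial time, with total failure probability at most $\delta/n$ and with $w_t\ge1$ always (Appendix~\ref{app:sampling}). The next theorem applies to this implementation and to exact integration. Define
\[
G_t=\sum_{s\le t}\big(h_sz_s-C_0h_s^2\big),\qquad N=7n\log(n/\delta).
\]

\begin{theorem}\emph{(The Leaderboard Resists its Bettor).}\label{thm:core}
If $\kappa(\bP)\le\kappa$, then for every matchmaker and every input bettor, Algorithm~\ref{alg:core} satisfies $\max_{t\le T}G_t\le N$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Regret Bounds}\label{sec:regret}

Several bettors can be merged into one with the Prod rule of \citet{cesabianchi2007}. We need a version in which each bettor pays its own surcharge on top of $\kappa$.

\begin{proposition}\emph{(Pooling).}\label{prop:pool}
Let $\mathcal B$ be a finite family of bettors. Bettor $\beta$ has stakes $f_t^\beta\in[0,1]$ and a surcharge $\varepsilon_\beta\in(0,2]$. There is a pooled bettor, with stakes $h_t\in[0,1]$ computable in $O(|\mathcal B|)$ further operations per match, such that for any results, any $t$ and any $\beta$,
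\[
\sum_{s\le t}f_s^\beta\,(y_s-\kappa-\varepsilon_\beta)\le\frac{4C_1}{\varepsilon_\beta}\big(G_t+\log|\mathcal B|\big).
\]
\end{proposition}

Pooling the $n!$ gamblers in \eqref{eq:regret} gives the optimal rate. For polynomial time, we replace them by the forecaster of \citet{hazan2012}, with the regularizer of \citet{christiano2014} and \citet{moridomi2017}. The next statement is not new; we include its short proof for completeness.

\begin{proposition}\emph{(An Efficient Bettor).}\label{prop:bettor}
For each $\kappa\in[0,2]$, there is a deterministic polynomial-time bettor with stakes $f_t\in[0,1]$ such that, for any pairs and results,
\[
R_T(\kappa)\le\sum_{t\le T}f_t\,(y_t-\kappa)+C\sqrt{nT}\log n .
\]
\end{proposition}

\begin{theorem}\emph{(Transitivity is Enough).}\label{thm:main}
Fix $T$ and $\kappa\in[0,1]$. The following raters are given $T$ and $\kappa$, and their guarantees hold for every game with $\kappa(\bP)\le\kappa$ and every matchmaker.
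\begin{enumerate}
\item For each $\varepsilon\in(0,1]$, there is a rater, not computationally efficient, such that for every $\delta$, with probability at least $1-\delta$,
\[
R_T(\kappa+\varepsilon)\le\frac{Cn\log(n/\delta)}{\varepsilon}.
\]
With $\varepsilon=\min\big(1,\sqrt{n\log n/T}\big)$, it satisfies $\E R_T(\kappa)\le C\sqrt{nT\log n}$.
\item For each $\delta$, there is a polynomial-time rater such that, with probability at least $1-\delta$,
\[
R_T(\kappa)\le C\sqrt{nT}\,\log(n/\delta).
\]
\end{enumerate}
Taking $\kappa=0$ bounds the regret on all transitive games.
\end{theorem}

The proof uses only one property of the results: for some fixed ranking $\pi^*$, we have $\E[y_t\mid\mathcal F_t]\le\kappa$ whenever $j_t\succ_{\pi^*}i_t$. The winning probabilities may therefore change with time and with the history, provided that this property persists.

A matchmaker who keeps exposing errors ends up correcting the whole leaderboard.

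\begin{corollary}\emph{(Sorting from Noisy Challenges).}\label{cor:sort}
Let $\bP$ be transitive and let $\gamma\in(0,1]$ be known. Suppose that the matchmaker picks a pair with $A_{i_tj_t}\ge\gamma$ whenever the published ranking has one. A polynomial-time rater publishes a ranking with no such pair within $Cn\log(n/\delta)/\gamma^2$ matches, with probability at least $1-2\delta$.
\end{corollary}

In contrast, a learner that must choose the pairs itself needs $\Omega(n^2)$ comparisons under weak stochastic transitivity, even to find an approximately best player \citep{falahatgar2018}.

\subsection{Measuring Cyclicity from Data}\label{sec:adaptive}

\citet{bertrand2023} asked how to measure the transitivity of a game from observed matches. Theorem~\ref{thm:core} provides a test: the event $G_t>N$ rejects the hypothesis $\kappa(\bP)\le\kappa$ at level $\delta$. Algorithm~\ref{alg:adaptive} starts from $\kappa=0$ and raises the commission after each rejection.

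\begin{algorithm}[t]
\caption{Leaderboard for an Arbitrary Game}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE \textbf{input:} horizon $T$, confidence parameter $\delta$
\STATE \textbf{init:} $J=\big\lceil\sqrt{T/(n\log(nT/\delta))}\,\big\rceil$ and level $k=0$
\STATE For each $\beta\in[J+1]$, run the bettor of Proposition~\ref{prop:bettor} with commission $\beta/J$ on all $T$ matches
\WHILE{matches remain}
\STATE Form a fresh pool of the bettors $\beta>k$, with surcharges $\varepsilon_\beta=(\beta-k)/J$
\STATE Run a fresh copy of Algorithm~\ref{alg:core} with this pool and $\kappa=k/J$, until its sum $G$ exceeds $N$ or the matches end
\STATE If $G>N$, set $k\leftarrow k+1$
\ENDWHILE
\STATE \textbf{return} $\hat\kappa=\max(k-1,0)/J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\emph{(A Good Leaderboard or Evidence of a Cycle).}\label{thm:adaptive}
Algorithm~\ref{alg:adaptive} runs in polynomial time. For any pairs and results,
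\[
R_T(\hat\kappa)\le C\sqrt{nT}\,\log^{3/2}(nT/\delta).
\]
For every game and every matchmaker, $\hat\kappa\le\kappa(\bP)$ with probability at least $1-\delta$.
\end{theorem}

The number $\hat\kappa$ thus has two meanings. If it is positive, then with confidence $1-\delta$ the game contains a cycle whose margins are all at least $\hat\kappa$. On the matches actually played, no ranking outperformed the leaderboard by more than $\hat\kappa$ per disagreement, up to $\tilde O(\sqrt{nT})$ in total. Neither statement requires any pair to meet twice.

\section{LOWER BOUNDS}\label{sec:lower}

\begin{theorem}\emph{(Neither the Threshold nor the Rate can be Improved).}\label{thm:lower}
Fix any rater.
\begin{enumerate}
\item Let $\kappa(\bP)>0$, and let the matchmaker always choose a pair that maximizes the underdog's margin. Then $\E R_T(\kappa)\ge(\kappa(\bP)-\kappa)T/2$ for every $\kappa\ge0$. With probability at least $1-\delta$, simultaneously for all $\kappa\ge0$,
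\[
R_T(\kappa)\ge(\kappa(\bP)-\kappa)T/2-\sqrt{T\log(1/\delta)} .
\]
\item Let $T\ge n\log_2n$. There are a transitive game and a matchmaker with $\E R_T(0)\ge c\sqrt{nT\log n}$. There are an Elo game and a matchmaker with $\E R_T(0)\ge c\sqrt{nT}$.
\end{enumerate}
\end{theorem}

The second part adapts the standard argument of \citet{bendavid2009} to a fixed stochastic game; see \citet{kleinberg2010} for arbitrary outcomes.

\paragraph{Comments on Theorem~\ref{thm:lower}}
Together with Theorem~\ref{thm:main}, the first part shows that a game admits sublinear expected regret against all matchmakers if and only if it is transitive. More generally, $\kappa(\bP)$ is the least commission at which the profit can be kept sublinear. Together with Theorem~\ref{thm:adaptive}, it shows that under this matchmaker, with probability at least $1-2\delta$,
\[
\kappa(\bP)-C\sqrt{n/T}\,\log^{3/2}(nT/\delta)\le\hat\kappa\le\kappa(\bP).
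\]
The second part shows that the minimax rate on transitive games is $\Theta(\sqrt{nT\log n})$, and that restricting to Elo games can save at most a factor $O(\sqrt{\log n})$.

\section{CONCLUSION}

The failure of the Elo score on transitive games is not inherent to ranking from sparse data. We determined the optimal regret of a public leaderboard on all transitive games, under arbitrary matchmaking, and came within a factor $O(\sqrt{\log n})$ of it in polynomial time. For other games, the strength of the strongest cycle is exactly the commission that a leaderboard needs.

\paragraph{Limitations}
Our raters are much heavier than the Elo update. They sample from a log-concave density, and one match can move every rating. We ran no experiments and did not optimize constants. We do not settle whether the remaining $\sqrt{\log n}$ can be removed in polynomial time. The underlying order is fixed, so players who improve and overtake others are not covered. Finally, $\kappa(\bP)$ is a worst-case measure: a single strong cycle makes it large, and $\hat\kappa$ can stay far below it if the schedule does not expose that cycle.

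\paragraph{Societal Impact}
The guarantees concern the matches that are played. They do not certify the position of an individual who rarely plays, and they do not cover deliberately lost matches.

\appendix

\section{ADDITIONAL COMPUTATIONAL DETAILS}\label{app:sampling}

The function $V_{t-1}$ is concave, is a sum of fewer than $T$ explicit terms, and satisfies $|V_{t-1}|\le2nT$ on $B$. For a density on a cube whose logarithm is concave, computable and polynomially bounded, one can draw a sample within total variation distance $\zeta$ in time polynomial in the dimension, the bound and $1/\zeta$ \citep{lovasz2007}. We take $\zeta=1/(16nT)$.

The coordinates of $\bx$ and the function $D_t$ take values in $[0,2n]$, so the bias of each sample is at most $1/(8T)$. Let $\br_t$ be the mean of independent samples. Once the pair is known, let $\hat w_t$ be the mean of $D_t$ over fresh samples, and set $w_t=\hat w_t+1/4$. Then $w_t\ge1$ always. By Hoeffding's inequality, $O(n^2T^2\log(nT/\delta))$ samples give
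\[
\|\br_t-\E_{\mu_t}\bx\|_\infty\le1/T\qquad\text{and}\qquad|\hat w_t-\E_{\mu_t}D_t|\le1/4,
\]
except with conditional probability $\delta/(nT)$. Since $D_t\ge1$, the second inequality implies the tolerance of line~\ref{line:w}. A union bound over $t$ gives total failure probability at most $\delta/n$.

\section{PROOFS OF THEOREMS AND PROPOSITIONS}

\subsection{Proof of Proposition~\ref{prop:cycle}}

Let $a\ge0$ be the maximum in the statement. On any cycle, every ranking puts some $i_l$ below $i_{l+1}$. Hence $\kappa(\bP)\ge a$. Conversely, the pairs with $A_{ij}>a$ form an acyclic directed graph. A topological order puts $i$ above $j$ for all these pairs, so $\kappa(\bP)\le a$. \qed

\subsection{Proof of Proposition~\ref{prop:progress}}\label{app:progress}

We use the following consequence of Borell's lemma \citep[Theorem~2.4.6]{brazitikos2014}. There is a universal constant $C_B$ such that $\|\ell\|_{L^p(\mu)}\le C_B\,p\,\|\ell\|_{L^1(\mu)}$ for every log-concave probability density $\mu$, every linear form $\ell$ and every $p\ge1$. Set
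\[
C_*=1+C_B,\qquad\eta=\frac1{200\,C_*^2}.
\]
We argue by induction on $t$ and drop this index, writing $\bM$ for $\bM_{t-1}$. Note that $|z|\le1$. Let $m=-\bb^\top\br$, which is nonnegative because $i_t$ is the underdog.

\paragraph{Step 1: the update is well defined.}
Let $\rho=\bb^\top\bM^{-1}\bb$ and $\rho'=\bb^\top(\bM+\bI)^{-1}\bb$. As $\bM$ is positive definite, $0<\rho'<\rho$ and $\rho'\le\|\bb\|^2=2$. Hence $u=\rho-\rho'>0$, $g=\varphi(u+m)>0$ and $0\le q<1$. Since $w\ge1$,
\[
\varphi\le\eta,\qquad\varphi\rho\le\eta\,\frac{u+2}{u+w}\le2\eta .
\]
Put $\lambda=\varphi q(z-q/2)$. Then $|\lambda|\le\frac32\varphi q$ and $|\lambda|\rho\le3\eta\le\frac12$. Thus $\bM+\lambda\bb\bb^\top$ is positive definite. The function $D$ is convex, so $V_t$ is concave.

\paragraph{Step 2: the density.}
Let $Y=\varphi q(z\,\bb^\top\bx-qD/4)$ and $\bar w=\E_\mu D$. The first term of $\Psi$ increases by $-\log\E_\mu e^Y$. Since $\bar w\ge\max(1,\E_\mu|\bb^\top\bx|)$,
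\[
\|D\|_{L^p(\mu)}\le1+C_B\,p\,\E_\mu|\bb^\top\bx|\le C_*\,p\,\bar w .
\]
We have $|Y|\le\frac54\varphi qD$ and $\varphi\bar w\le\varphi w\le\eta$. Set $a=\frac54eC_*\varphi q\bar w$, which is at most $\frac12$. Using $p^p/p!\le e^p$,
\[
\sum_{p\ge2}\frac{\E_\mu|Y|^p}{p!}\le\sum_{p\ge2}a^p\le2a^2\le24\,C_*^2\,\eta\,\varphi q^2\bar w\le\tfrac18\varphi q^2\bar w .
\]
Line~\ref{line:r} gives $|\E_\mu\bb^\top\bx+m|\le2/T$, so $\E_\mu Y\le-\varphi qzm-\frac14\varphi q^2\bar w+2\eta/T$. With $\log x\le x-1$ and $\bar w\ge w/2$, we obtain
\begin{equation}\label{eq:density}
-\log\E_\mu e^Y\ge\varphi qzm+\tfrac1{16}\varphi q^2w-\tfrac1T\ge\varphi m\,q(z-q)+\tfrac1{16}\varphi q^2w-\tfrac1T .
\end{equation}

\paragraph{Step 3: the ledger.}
By the matrix determinant lemma, the other two terms of $\Psi$ increase by $F(\lambda)$, where $F(s)=\log(1+s\rho)-\log(1+s\rho')$. We have
\[
F'(s)=\frac{u}{(1+s\rho)(1+s\rho')},\qquad F''(s)=-F'(s)\Big(\frac{\rho}{1+s\rho}+\frac{\rho'}{1+s\rho'}\Big).
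\]
Hence $|F''(s)|\le16u\rho$ when $|s|\rho\le\frac12$. Taylor's formula gives $F(\lambda)\ge\lambda u-8\lambda^2u\rho$. Moreover,
\[
8\lambda^2u\rho\le18\varphi^2q^2u\rho\le36\eta\,\varphi q^2u\le\tfrac14\varphi q^2u .
\]
Therefore
\begin{equation}\label{eq:ledger}
F(\lambda)\ge\varphi u\,q(z-q)+\tfrac14\varphi q^2u .
\end{equation}

\paragraph{Step 4: the choice of $q$.}
Add \eqref{eq:density} and \eqref{eq:ledger}, and use $\varphi(w+u)=\eta$:
\[
\Psi_t-\Psi_{t-1}\ge gq(z-q)+\frac{\eta q^2}{16}-\frac1T .
\]
The definition of $q$ means that $gq=h(1-q)$. Thus
\[
gq(z-q)=hz-hq(1+z-q)\ge hz-2hq .
\]
Finally, $\eta q^2/16-2hq\ge-16h^2/\eta=-C_0h^2$. \qed

\subsection{Proof of Proposition~\ref{prop:mass}}

Relabel the players so that a ranking attaining $\kappa(\bP)$ is $n\succ n-1\succ\dots\succ1$. Then $\E[z_s\mid\mathcal F_s]\le0$ whenever $i_s<j_s$. For $k\in[n-1]$, let $S_k=\{k+1,\dots,n\}$ and $d_s^k=\bb_s^\top\one_{S_k}\in\{-1,0,1\}$. The set
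\[
Q=\{\bx:\ 0\le x_1\le1,\ \ 1\le x_{k+1}-x_k\le2\text{ for all }k\in[n-1]\}
\]
is contained in $B$ and has volume one.

\paragraph{Step 1: reduction to cuts.}
Let $\bx\in Q$. We have $\bb_s^\top\bx=\sum_k(x_{k+1}-x_k)d_s^k$, and for fixed $s$ all the nonzero $d_s^k$ have the same sign. Also $|\bb_s^\top\bx|\ge1$. Hence $D_s(\bx)=\sum_k(x_{k+1}-x_k)(d_s^k)^2$, and
\begin{equation}\label{eq:cuts}
V_t(\bx)=\sum_{k=1}^{n-1}(x_{k+1}-x_k)\,W_t^k,\qquad W_t^k=\sum_{s\le t}\varphi_sq_s\Big(z_sd_s^k-\tfrac14q_s(d_s^k)^2\Big).
\end{equation}

\paragraph{Step 2: the ledger pays the tax.}
As $\bM_t$ is positive definite and $\one_{S_k}^\top\bM_0\one_{S_k}\le1$,
\[
\sum_{s\le t}\varphi_sq_s\big(z_s-\tfrac12q_s\big)(d_s^k)^2=\one_{S_k}^\top(\bM_t-\bM_0)\one_{S_k}\ge-1 .
\]
Subtract this sum from $W_t^k$. A match with $d_s^k=1$ contributes $\frac14\varphi_sq_s^2\ge0$ to the difference. A match with $d_s^k=-1$ contributes $\frac14\varphi_sq_s^2-2\varphi_sq_sz_s$. Therefore
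\[
W_t^k\ge-1-U_t^k,\qquad U_t^k=\sum_{s\le t:\ d_s^k=-1}\Big(2\varphi_sq_sz_s-\tfrac14\varphi_sq_s^2\Big).
\]

\paragraph{Step 3: the noise.}
The quantities $\varphi_s$, $q_s$ and $d_s^k$ are $\mathcal F_s$-measurable. If $d_s^k=-1$, then $i_s\le k<j_s$, so $\E[z_s\mid\mathcal F_s]\le0$. The variable $z_s$ lies in an interval of length one. Hoeffding's lemma gives
\[
\E\big[e^{2\varphi_sq_sz_s}\mid\mathcal F_s\big]\le e^{\varphi_s^2q_s^2/2}\le e^{\varphi_sq_s^2/4}.
\]
Thus $e^{U_t^k}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $n/\delta$ with probability at most $\delta/n$.

Outside these $n-1$ events, \eqref{eq:cuts} gives $V_t\ge-2n(1+\log(n/\delta))$ on $Q$, for all $t$. Since $Q$ has volume one and $\det\bM_t\le\det(\bM_t+\bI)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:core}}

With probability at least $1-\delta$, all tolerances are met and the conclusion of Proposition~\ref{prop:mass} holds. We have $\Psi_0=-n\log(2n(n+1))$. Summing Proposition~\ref{prop:progress} gives
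\[
G_t\le\Psi_t-\Psi_0+1\le2n\big(1+\log(n/\delta)\big)+n\log\big(2n(n+1)\big)+1 .
\]
Since $\log(n/\delta)\ge\log(2n)>1$, the three terms are at most $4$, $2$ and $1$ times $n\log(n/\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:pool}}

Set $h_s^\beta=\varepsilon_\beta f_s^\beta/(2C_1)\le1/C_1$ and $\xi_s^\beta=h_s^\beta z_s-C_0(h_s^\beta)^2$. Then $|\xi_s^\beta|\le2h_s^\beta\le\frac12$. Give bettor $\beta$ the weight $\omega_t^\beta=\prod_{s\le t}(1+\xi_s^\beta)$. Let $h_t$ be the average of the $h_t^\beta$ with weights $\omega_{t-1}^\beta$.

By Jensen's inequality, match $t$ multiplies the total weight by at most $1+h_tz_t-C_0h_t^2$. Hence $\log\omega_t^\beta\le\log|\mathcal B|+G_t$. On the other hand, $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, so
\[
\log(1+\xi_s^\beta)\ge h_s^\beta\big(z_s-C_1h_s^\beta\big)\ge h_s^\beta\Big(z_s-\frac{\varepsilon_\beta}2\Big)=\frac{\varepsilon_\beta}{4C_1}\,f_s^\beta\,(y_s-\kappa-\varepsilon_\beta).
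\]
Summing over $s\le t$ concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:bettor}}

Let $L=\lceil\log_2n\rceil$. Let $\mathcal K$ be the convex set of positive semidefinite $2n\times2n$ matrices $\bX$ with diagonal entries at most $L$ and with $X_{i,n+j}\in[0,1]$ for $i,j\in[n]$.

Each ranking $\pi$ is represented in $\mathcal K$. Write the ranks $0,\dots,n-1$, from weakest to strongest, with $L$ bits. Consider $0/1$ vectors indexed by the binary words $v$ of length less than $L$. The $i$th vector marks the words $v$ such that $v1$ is a prefix of the rank of $i$. The $(n+j)$th vector marks those such that $v0$ is a prefix of the rank of $j$. Their Gram matrix lies in $\mathcal K$, and its $(i,n+j)$ entry is $1$ if $i\succ_\pi j$ and $0$ otherwise.

Let $\Phi(\bX)=-\log\det(\bI+\bX/L)$. By Hadamard's inequality, $-2n\le\Phi\le0$ on $\mathcal K$. With $\bY=L\bI+\bX$, the second derivative of $\Phi$ in a symmetric direction $\bH$ is
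\[
\|\bY^{-1/2}\bH\bY^{-1/2}\|_F^2\ge\frac{H_{ab}^2}{Y_{aa}Y_{bb}}\ge\frac{H_{ab}^2}{4L^2}\qquad\text{for all }a,b,
\]
by the Cauchy--Schwarz inequality. So $\Phi$ is $1/(4L^2)$-strongly convex for the entrywise maximum norm. The payoffs $\bX\mapsto(y_t-\kappa)X_{i_t,n+j_t}$ are linear and $3$-Lipschitz for this norm.

For $\ell$-Lipschitz linear payoffs, follow-the-regularized-leader with an $\alpha$-strongly convex regularizer has regret at most the range of the regularizer plus $T\ell^2/\alpha$ \citep[Theorem~2.11]{shalev2012}. Run it on $\mathcal K$ with regularizer $L\sqrt{T/n}\,\Phi$, and stake the $(i_t,n+j_t)$ entry of the current matrix. The regret is at most $38L\sqrt{nT}$. Each step is a convex program. Solving it to entrywise accuracy $1/T$, and clipping the stake to $[0,1]$, takes polynomial time and adds at most $3$ to the regret. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sort}}

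\paragraph{Part 1.}
For each ranking $\pi$, take the bettor that stakes $1$ if $i_t\succ_\pi j_t$ and $0$ otherwise, with surcharge $\varepsilon$. Pool these bettors, and run Algorithm~\ref{alg:core} with exact integrals. This rater does not depend on $\delta$. By Theorem~\ref{thm:core} and Proposition~\ref{prop:pool}, with probability at least $1-\delta$,
\[
R_T(\kappa+\varepsilon)\le\frac{4C_1}{\varepsilon}(N+\log n!)\le\frac{32C_1\,n\log(n/\delta)}{\varepsilon}.
\]
Integrating this tail bound and using \eqref{eq:shift} gives $\E R_T(\kappa)\le\varepsilon T+Cn\log n/\varepsilon$. This is the claimed bound when $T\ge n\log n$. Otherwise $R_T(\kappa)\le T\le\sqrt{nT\log n}$.

\paragraph{Part 2.}
We may assume $T\ge n$, since otherwise $R_T(\kappa)\le T\le\sqrt{nT}$. Apply Proposition~\ref{prop:pool} to the single bettor of Proposition~\ref{prop:bettor}, with surcharge $\varepsilon=\sqrt{n/T}$, and implement Algorithm~\ref{alg:core} as in Appendix~\ref{app:sampling}. With probability at least $1-\delta$,
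\[
R_T(\kappa)\le\frac{4C_1N}{\varepsilon}+\varepsilon T+C\sqrt{nT}\log n\le C\sqrt{nT}\,\log(n/\delta).
\]

\paragraph{The corollary.}
Take $\kappa=0$ and the single bettor $f_t=1$, with surcharge $\gamma/2$. By Theorem~\ref{thm:core}, Proposition~\ref{prop:pool} and the Azuma--Hoeffding inequality, with probability at least $1-2\delta$,
\[
\sum_{t\le T}\big(A_{i_tj_t}-\gamma/2\big)\le\frac{8C_1N}{\gamma}+\sqrt{2T\log(1/\delta)} .
\]
If all $T$ rankings had an underdog with margin at least $\gamma$, the left side would be at least $\gamma T/2$. This is impossible for $T=\lceil Cn\log(n/\delta)/\gamma^2\rceil$ with $C$ large enough. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

At level $J$, the commission is $1$, so $z_t\le0$ and $G\le0$. The final level $K$ is therefore at most $J$. There are $J+1$ polynomial-time bettors, and the copies of Algorithm~\ref{alg:core} run in polynomial time on any results.

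\paragraph{The confidence bound.}
Let $k^*=\lceil J\kappa(\bP)\rceil$. If level $k^*$ is reached, it starts at a stopping time, with a commission at least $\kappa(\bP)$. Apply Theorem~\ref{thm:core} conditionally on the past: this level is left with probability at most $\delta$. So $K\le k^*$ with probability at least $1-\delta$, and then $\hat\kappa\le\kappa(\bP)$.

\paragraph{The profit bound.}
One match increases $G$ by at most $1$, so each level ends with $G\le N+1$. The bettor $\beta=K+1$ belongs to the pools of all the levels $0,\dots,K$. At level $k$, its commission plus its surcharge is $k/J+\varepsilon_\beta=\beta/J$. Proposition~\ref{prop:pool} holds for all bettors and all results, so we may sum it over the levels:
\[
\sum_{t\le T}f_t^\beta\Big(y_t-\frac\beta J\Big)\le4C_1\big(N+1+\log(J+1)\big)\sum_{k=0}^{K}\frac{J}{\beta-k}.
\]
Let $\Lambda=n\log(nT/\delta)$. The right side is at most $C\Lambda J\log(nT/\delta)$. Since $0\le\beta/J-\hat\kappa\le2/J$, Proposition~\ref{prop:bettor} and \eqref{eq:shift} give
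\[
R_T(\hat\kappa)\le C\Lambda J\log(nT/\delta)+C\sqrt{nT}\log n+2T/J .
\]
If $T\ge\Lambda$, then $\sqrt{T/\Lambda}\le J\le2\sqrt{T/\Lambda}$ and the claim follows. Otherwise $R_T(\hat\kappa)\le T\le\sqrt{T\Lambda}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part 1.}
By the definition of $\kappa(\bP)$, the chosen pair always satisfies $A_{i_tj_t}\ge\kappa(\bP)$. Exactly one of a ranking and its reverse prefers $i_t$ to $j_t$. Hence $R_T(\kappa)\ge\frac12\sum_{t\le T}(y_t-\kappa)$ for every $\kappa$, which gives the bound in expectation. By the Azuma--Hoeffding inequality, $\sum_ty_t\ge\kappa(\bP)T-\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. This gives the other bound.

\paragraph{Part 2.}
Let $L\ge1$ be the largest integer with $2^L\le n/2+1$. Place $2^L-1$ anchor players in a fixed order, which creates $2^L$ slots. Put each of the other players in an independent uniform slot, breaking ties by index. This defines a random ranking $\pi^*$.

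Locate these players one after another by binary search among the anchors. This produces a sequence of $d=L(n-2^L+1)$ pairs, with $cn\log n\le d\le n\log_2n$. The orientations of these pairs in $\pi^*$ are independent fair bits, and each pair is determined by the earlier bits. Set
\[
\tau=\lfloor T/d\rfloor\ge\frac T{2d},\qquad\gamma=\frac1{4\sqrt\tau},\qquad A_{ij}=\gamma\ \text{ for }i\succ_{\pi^*}j .
\]
The results are independent and take values in $\{-1,1\}$. The matchmaker plays each pair $\tau$ times in succession, and fills the remaining matches with a fixed pair.

Consider one block of $\tau$ matches, and reveal all earlier bits to the rater. Its only information on the current bit consists of fewer than $\tau$ results. The Kullback--Leibler divergence between their two possible laws is at most
\[
\tau\gamma\log\frac{1+\gamma}{1-\gamma}\le4\tau\gamma^2=\frac14 .
\]
By Pinsker's inequality, the total variation distance is less than $1/2$. In each match of the block, the published ranking thus misorders the pair with probability at least $1/4$.

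Now take $\pi=\pi^*$ in \eqref{eq:regret}. Each misordered match contributes $\gamma$ in conditional expectation, and the other matches contribute nothing. On average over $\pi^*$,
\[
\E R_T(0)\ge\frac{\gamma\tau d}{4}=\frac{d\sqrt\tau}{16}\ge c\sqrt{dT}.
\]
Some value of $\pi^*$ attains this bound, which proves the claim for transitive games.

For Elo games, use $d=\lfloor n/2\rfloor$ disjoint pairs instead, with $\tau$ and $\gamma$ defined from $d$ as above. In each pair, one player has score $0$ and the other has score $\pm\log\frac{1+\gamma}{1-\gamma}$, with independent fair signs. Any remaining player has score $0$, and $\pi^*$ sorts the scores. The margins within the pairs are $\pm\gamma$, and the same argument gives $\E R_T(0)\ge c\sqrt{nT}$. \qed

\end{document}
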